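# Existence of Search Directions for the SDLCP beyond Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida, Shindoh and Kojima proved that five kinds of interior-point search directions exist uniquely for the monotone SDLCP (semidefinite linear complementarity problem), the AHO direction under the condition $XY+YX\succeq O$. We measure the failure of monotonicity by a number $\theta\in[0,1]$ and show that each direction exists uniquely when $\theta$ is below an explicit threshold. As functions of the eigenvalue ratio of $XY$, all five thresholds are best possible. For the Kojima–Shindoh–Hara directions this refers to the whole family and to matrices of order at least four. For the AHO direction it refers to iterates with $XY+YX\succeq O$ and unrestricted order. The AHO threshold extends to an explicit region in which $XY+YX$ is indefinite, which improves the original theorem even for monotone problems. Finally, monotonicity is necessary for the whole Kojima–Shindoh–Hara family to exist uniquely at every positive definite pair.

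**Key words** Interior-Point Algorithm, Semidefinite Linear Complementarity Problem, AHO Direction, Monotonicity, $P_*(\kappa)$ Property

## 1. Introduction.

An interior-point method for the SDP (semidefinite program) or the SDLCP computes its search direction from a linear system at a pair $(X,Y)$ of positive definite matrices. Shida, Shindoh and Kojima [14, Theorem 3.1] proved the unique solvability of five such systems by one geometric argument. Their theorem assumes that the problem is monotone. For the direction of Alizadeh, Haeberly and Overton [1] (the AHO direction), it also assumes $XY+YX\succeq O$.

Both assumptions have been studied since. Todd, Toh and Tütüncü [15] treated the second one for scaled AHO directions. Monteiro and Zanjácomo [11] replaced it by a centrality condition, which amounts to $\lambda_{\max}(XY)\le3\lambda_{\min}(XY)$. Tunçel and Wolkowicz [16] strengthened both conditions and proved generic existence. Monotonicity has been relaxed to the Cartesian $P_*(\kappa)$ property [7, 8], but for a single matrix block that property is monotonicity itself. Other classes of SDLCPs appear in [2, 3, 13].

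This note determines how much monotonicity each direction needs. We define the *defect* $\theta\in[0,1]$ of a problem, which vanishes exactly for monotone problems. Put
$$r=\sqrt{\frac{\lambda_{\max}(XY)}{\lambda_{\min}(XY)}},\qquad g=\frac{r-1}{r+1},\qquad \eta=\max\Big\{0,\,-\frac{\lambda_{\min}(XY+YX)}{2\lambda_{\min}(XY)}\Big\}.\tag{1}$$
Each direction exists uniquely if $\theta$ is smaller than the following value.

| Direction | Threshold |
|---|---|
| Nesterov–Todd and primal | $1$ |
| HKM | $\sqrt{1-g^4}$ |
| Kojima–Shindoh–Hara family | $(1-g^4)/(1+g^4)$ |
| AHO, when $XY+YX\succeq O$ | $(1-g^2)/(1+g^2)$ |

The case $\theta=0$ is the theorem of [14]. No entry can be replaced by a larger function of $r$ valid for matrices of all orders.

We also obtain a positive threshold for the AHO direction whenever
$$\eta\,(r-3)<r+1.\tag{2}$$
Thus (2) guarantees this direction for every monotone SDLCP, and hence for the SDP. It strictly contains the conditions $\eta=0$ of [14] and $r\le\sqrt3$ of [11]. We do not determine the exact region of pairs $(r,\eta)$, but we show that existence can fail once $\eta(r-3)\ge3r-1$.

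Section 2 introduces the defect and proves four lemmas. Section 3 contains the existence theorem (Theorem 3.1) and its converse (Theorem 3.2). Section 4 discusses condition (2).

## 2. Basic Lemmas.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices and $N=\dim\mathcal S$. We write $A\bullet B=\operatorname{Tr}A^TB$, $\|A\|$ for the Frobenius norm, and $A\circ B$ for the entrywise product. For an affine subspace $\mathcal A$ of $\mathcal S\times\mathcal S$, let $\mathcal A^0$ be the parallel linear subspace. Then $\mathcal A$ is *monotone* if $U\bullet V\ge0$ for all $(U,V)\in\mathcal A^0$.

We use two facts from [14, Lemma 2.1 and its proof], valid for any Euclidean space $\mathcal H$. A monotone affine subspace of $\mathcal H\times\mathcal H$ is maximal if and only if its dimension is $\dim\mathcal H$. Every monotone linear subspace lies in a maximal monotone linear subspace.

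Let $\Lambda(U,V)$ be the sum of the moduli of the eigenvalues of $UV$. The *defect* $\theta(\mathcal A)$ is the least $\theta\ge0$ such that
$$U\bullet V\ge-\theta\,\Lambda(U,V)\quad\text{for every }(U,V)\in\mathcal A^0.\tag{3}$$
Since $U\bullet V$ is the sum of these eigenvalues, $\theta(\mathcal A)\le1$. For diagonal matrices, (3) is the $P_*(\kappa)$ inequality of [5] with $\theta=2\kappa/(1+2\kappa)$, a form also used in [9].

For $\alpha>0$, we call $\mathcal A$ *$\alpha$-antitone* if every nonzero $(U,V)\in\mathcal A^0$ satisfies $U\bullet V<0$ and $U\bullet V\le-\alpha\Lambda(U,V)$.

The *scaling* of $(U,V)$ by a nonsingular matrix $R$ is
$$(\bar U,\bar V)=(R^{-1}UR^{-T},\,R^TVR).$$
It preserves the eigenvalues of $UV$, and hence all the notions above.

**Lemma 2.1.** *We have $\Lambda(U,V)\le\|U\|\|V\|$. If $(U,V)\ne(O,O)$ and $\|U+V\|\le\tau\|U-V\|$ with $0\le\tau<1$, then $U\bullet V<0$ and*
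$$U\bullet V\le-\frac{1-\tau^2}{1+\tau^2}\,\Lambda(U,V).$$

*Proof:* By Weyl's inequality, $\Lambda(U,V)$ is at most the sum of the singular values of $UV$, which is at most $\|U\|\|V\|$. Squaring the hypothesis gives $2(1+\tau^2)\,U\bullet V\le-(1-\tau^2)(\|U\|^2+\|V\|^2)$, and the rest follows. ∎

The next lemma is a quantitative form of [14, Lemma 2.3].

**Lemma 2.2.** *Let $\mathcal A$ and $\mathcal B$ be $N$-dimensional affine subspaces of $\mathcal S\times\mathcal S$.*

(i) *If $\mathcal B$ is $\alpha$-antitone and $\theta(\mathcal A)<\alpha$, then $\mathcal A\cap\mathcal B$ is a singleton.*

(ii) *If $\mathcal A^0\cap\mathcal B^0$ contains a nonzero pair, then $\mathcal A\cap\mathcal B$ is not a singleton, and some translate of $\mathcal A$ misses $\mathcal B$.*

*Proof:* In (i), a nonzero pair in $\mathcal A^0\cap\mathcal B^0$ would satisfy $-\theta(\mathcal A)\Lambda\le U\bullet V\le-\alpha\Lambda$. This forces $\Lambda=0$, contradicting $U\bullet V<0$. Hence $\mathcal A^0\oplus\mathcal B^0=\mathcal S\times\mathcal S$. In (ii), $\mathcal A\cap\mathcal B$ is empty or contains a line, and $\mathcal A^0+\mathcal B^0$ is a proper subspace. ∎

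**Lemma 2.3.** *Let $0\le\theta<1$, and define $\varphi\in[\pi/4,\pi/2)$ by $\cos2\varphi=-\theta$.*

(i) *Let $A$ be a real $k\times k$ matrix, $k\le n$, such that $z^*Az\neq0$ and $|\arg z^*Az|\le\varphi$ for all nonzero $z\in\mathbb C^k$. Then*
$$\{(Z\oplus O,\,V)\in\mathcal S\times\mathcal S:\ \text{the leading }k\times k\text{ block of }V\text{ is }AZA^T\}$$
*has dimension $N$ and defect at most $\theta$.*

(ii) *Let $U,V$ be symmetric $k\times k$ matrices. Suppose that $UV$ is nonsingular and diagonalizable over $\mathbb C$, and that its eigenvalues satisfy $|\arg\lambda|\le2\varphi$. Then $(U\oplus O,V\oplus O)$ lies in an $N$-dimensional linear subspace of defect at most $\theta$.*

*Proof:* **Part (i).** The dimension is clear. The nonzero eigenvalues of $(Z\oplus O)V$ are those of $ZAZA^T$. If $ZAZA^Tz=\lambda z$ with $z\ne0$, then $w=ZA^Tz$ satisfies $w^*Aw=\lambda z^*Az$. Hence $\lambda=0$ or $|\arg\lambda|\le2\varphi$. In both cases $\operatorname{Re}\lambda\ge-\theta|\lambda|$, and summation gives (3).

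**Part (ii).** The matrix $UV$ is self-adjoint for the nondegenerate bilinear form $z^TVw$. It therefore has a $V$-orthogonal eigenbasis closed under conjugation. Scale by the matrix formed from the real and imaginary parts of this basis. Then $U$ and $V$ become block diagonal with blocks of order one or two. We construct $A$ with $V=AUA^T$ block by block.

On a block of order one, $UV>0$, and we take $A=\sqrt{V/U}$.

On a block of order two, $UV=\rho\,\Omega_\chi$, where $\rho>0$ and $\Omega_\chi$ is the rotation through an angle $\chi$ with $0<|\chi|\le2\varphi$. Since $V\Omega_\chi$ is symmetric, $V$ has trace zero. Thus $V^2=v^2I$ with $v>0$, and $V\Omega_t=\Omega_{-t}V$ for all $t$. We take $A=v\rho^{-1/2}\Omega_{-\chi/2}$.

The resulting $A$ is normal and nonsingular, and its eigenvalues satisfy $|\arg\lambda|\le\varphi$. Apply (i) and undo the scaling. ∎

**Lemma 2.4.** *If $U\bullet V<0$, then some scaling satisfies $\bar U_{jj}\bar V_{jj}<0$ for all $j$ and one of the following:*

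(a) *$\bar U$ and $\bar V$ are diagonal;*

(b) *$\sum_j\bar U_{jj}\bar V_{jj}>U\bullet V$.*

*Proof:* We use induction on $n$. The statement is symmetric in $U$ and $V$. The conclusion with (b) is an open condition, so it suffices to obtain it for a limit of scalings.

*Case 1: $V$ is singular.* Arrange $V=V_1\oplus0$ and scale by $\operatorname{diag}(I,t)$ with $t\to\infty$. The limit is $(U_1\oplus0,V_1\oplus0)$, where $U_1\bullet V_1<0$. Apply the lemma to $(U_1,V_1)$, and then rotate coordinates $1$ and $n$ through $\pi/4$. The first diagonal product is replaced by two products, each a quarter of it. This gives (b).

*Case 2: $U$ and $V$ are definite.* They have opposite signs, and a scaling diagonalizes both. This gives (a), and it covers $n=1$.

*Case 3: $U$ and $V$ are nonsingular and $V$ is indefinite.* We can scale so that $V$ has zero diagonal and no other zero entry. For $n=2$, use the two isotropic lines. For $n\ge3$, the cone $z^TVz=0$ lies in no finite union of hyperplanes, so suitable isotropic columns of $R$ can be chosen one after another.

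If $n=2$ and $U_{11}U_{22}=0$, a limit of scalings by $\operatorname{diag}(t,1/t)$ makes both diagonals zero. A rotation through $\pi/8$ then gives (b).

Otherwise there is a matrix $E$ such that $VE$ has zero diagonal and $(EU)_{jj}\ne0$ whenever $U_{jj}=0$. For $n=2$, take $E=O$. For $n\ge3$, the equation $(VE)_{jj}=0$ involves only column $j$ of $E$ and has at least two nonzero coefficients. Any one row of a solution can therefore be prescribed, so a generic solution works.

Scale by $R=I+t(E+\varepsilon V^{-1}\Sigma)$, where $\Sigma$ is diagonal with entries $\pm1$. Then
$$\bar V_{jj}=2t\varepsilon\Sigma_{jj}+O(t^2),\qquad \bar U_{jj}=U_{jj}-2t\big((EU)_{jj}+O(\varepsilon)\big)+O(t^2).$$
For small $\varepsilon>0$ and then small $t>0$, each $\bar U_{jj}$ is nonzero, with a sign independent of $\Sigma$. Give $\Sigma_{jj}$ the opposite sign. Since $\sum_j\bar U_{jj}\bar V_{jj}=O(t)$, we obtain (b). ∎

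## 3. Main Results.

Let $\mathcal S_+$ and $\mathcal S_{++}$ be the sets of positive semidefinite and positive definite matrices in $\mathcal S$, and let $\widetilde{\mathcal S}$ be the space of skew-symmetric matrices. Given an $N$-dimensional affine subspace $\mathcal F$ of $\mathcal S\times\mathcal S$, the SDLCP asks for $(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)$ with $X\bullet Y=0$. We do not assume that $\mathcal F$ is monotone.

Fix $\mu>0$ and $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$, not necessarily in $\mathcal F$. Let $T=X^{1/2}(X^{1/2}YX^{1/2})^{-1/2}X^{1/2}$, and let $\widetilde{\mathcal F}$ be a maximal monotone linear subspace of $\widetilde{\mathcal S}\times\widetilde{\mathcal S}$. Put $\mathcal G=\mathcal F-(X,Y)$. Let $\mathcal L_i$ be the set of $(U,V)\in\mathcal S\times\mathcal S$ satisfying the corresponding equation:
$$\begin{aligned}
\mathcal L_1:&\quad T^{-1}UT^{-1}+V=\mu X^{-1}-Y,\\
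\mathcal L_2:&\quad \tfrac12(X^{-1}UY+YUX^{-1})+V=\mu X^{-1}-Y,\\
\mathcal L_3:&\quad \mu X^{-1}UX^{-1}+V=\mu X^{-1}-Y,\\
\mathcal L_4:&\quad X(V+K')+(U+K)Y=\mu I-XY\ \text{ for some }(K,K')\in\widetilde{\mathcal F},\\
\mathcal L_5:&\quad XV+VX+UY+YU=2\mu I-(XY+YX).
\end{aligned}$$
These are the five subspaces of [14]. The sets $\mathcal G\cap\mathcal L_i$ define, in order, the Nesterov–Todd direction [12], the HKM direction [4, 6, 10], the primal direction, the Kojima–Shindoh–Hara family [6], and the AHO direction [1].

Each $\mathcal L_i$ has dimension $N$. For $i\ne4$, the equation determines $V$ from $U$. For $i=4$, this is part of [14, Theorem 3.1(ii) and Lemma 2.1].

With $r,g,\eta$ as in (1), define $\tau\ge0$ and the thresholds $\theta_i$ by
$$\tau^2=\max\Big\{g^2,\ \frac{(r-1)^2(1+\eta)}{2(1+r^2+2\eta)}\Big\},$$
$$\theta_1=\theta_3=1,\qquad\theta_2=\sqrt{1-g^4},\qquad\theta_4=\frac{1-g^4}{1+g^4},\qquad\theta_5=\frac{1-\tau^2}{1+\tau^2}.$$

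**Theorem 3.1.** *Let $\mathcal F$ be an $N$-dimensional affine subspace of $\mathcal S\times\mathcal S$, let $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$, and let $\mu>0$.*

(i) *For $i=1,2,3,4$, the subspace $\mathcal L_i$ is $\theta_i$-antitone, and $\mathcal G\cap\mathcal L_i$ is a singleton if $\theta(\mathcal F)<\theta_i$.*

(ii) *Suppose that $\eta(r-3)<r+1$. Then $\theta_5>0$, the subspace $\mathcal L_5$ is $\theta_5$-antitone, and $\mathcal G\cap\mathcal L_5$ is a singleton if $\theta(\mathcal F)<\theta_5$. In particular, it is a singleton if $\mathcal F$ is monotone.*

(iii) *If $XY+YX\in\mathcal S_+$, or more generally if $\eta\le(r-1)/(r+3)$, then* (ii) *applies with $\theta_5=(1-g^2)/(1+g^2)$.*

**Theorem 3.2.** *In each statement below, $\mathcal F$ is an $N$-dimensional affine subspace of $\mathcal S\times\mathcal S$, and $\mu>0$ is arbitrary.*

(i) *Let $n\ge2$ and $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$. For $i=1,2,3$, there is an $\mathcal F$ with $\theta(\mathcal F)=\theta_i$ and $\mathcal G\cap\mathcal L_i=\emptyset$. The same holds for $i=4$ and a suitable $\widetilde{\mathcal F}$, provided that the largest and smallest eigenvalues of $XY$ are both multiple.*

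(ii) *Let $r>1$ and $\theta>(1-g^2)/(1+g^2)$. There are an order $n$, diagonal matrices $X,Y\in\mathcal S_{++}$ with this value of $r$, and an $\mathcal F$ with $\theta(\mathcal F)\le\theta$ and $\mathcal G\cap\mathcal L_5=\emptyset$.*

(iii) *If $\mathcal F$ is not monotone, there are $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ and $\widetilde{\mathcal F}$ for which $\mathcal G\cap\mathcal L_4$ is not a singleton.*

**Remark 3.3.** Consider the multiplicative problems $Y=AXA^T+C$ studied in [13], with $A+A^T$ positive definite. By Lemma 2.3(i), they all have defect less than one. They need not be monotone. If $A$ is the plane rotation through $\varphi\in(\pi/4,\pi/2)$, then a nonzero $U$ of trace zero shows that the defect is exactly $-\cos2\varphi$.

The following lemma is needed only for Theorem 3.2(ii). We write $\mathrm i=\sqrt{-1}$.

**Lemma 3.4.** *Let $r>1$ and $y=(\log r)/(2\pi)$, so that $\tanh\pi y=g$. Let $\varphi\in(0,\pi/2)$ satisfy $g\tan\varphi>1$. For some odd $m=2p+1$, there is a complex $2\times2$ matrix function $F(x)=\sum_{|l|\le p}F_le^{2\pi\mathrm ilx/m}$ with the following property. For every integer $k$, the eigenvalues of*
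$$-F(k+\mathrm iy)\,F(k-\mathrm iy)^*$$
*are nonzero and satisfy $|\arg\lambda|<2\varphi$.*

*Proof:* We first construct a scalar function that has this property outside a bounded set of points. We then repair those points with off-diagonal entries. Let $\mathcal T$ be the space of scalar functions of the stated form. Asymptotic notation refers to $m\to\infty$.

**Step 1: arguments.** Choose $\sigma\in(1/4,1/2)$ such that $\beta=\arctan(g^{-1}\tan\pi\sigma)<\varphi$, and fix $\varphi'\in(\beta,\varphi)$. Define
$$f(x)=2^m m^{-2\sigma}\prod_{0<|j|\le p}\sin\frac{\pi(x-j+\sigma\operatorname{sgn}j)}{m}.$$
Pairing $j$ with $-j$ shows that $f\in\mathcal T$. Also $f$ is real on the real axis.

Let $\Phi(t)$ be a continuous branch of $\arg\sin(\pi(t+\mathrm iy)/m)$. It is decreasing, and $\tan\Phi(t)=\tanh(\pi y/m)\cot(\pi t/m)$. We use the identity
$$\prod_{|j|\le p}\sin\frac{\pi(x-j)}m=\pm2^{1-m}\sin\pi x.\tag{4}$$
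It shows that $\sum_{|j|\le p}\Phi(t-j)$ equals $\pi/2$ modulo $\pi$ at an integer $t=k$. It also shows that this sum decreases by $\beta$ on each of $[k-\sigma,k]$ and $[k,k+\sigma]$. Since $\Phi$ is decreasing,
$$\arg f(k+\mathrm iy)\equiv\frac\pi2-\Phi(k)+\beta_k\pmod\pi,\qquad|\beta_k|\le\beta.$$
Moreover, $|\tan\Phi(k)|\le y/|k|$ for $0<|k|\le p$. Hence there is a $k_0$, independent of $m$, such that
$$\big|\arg\big(-f(k+\mathrm iy)^2\big)\big|\le2\varphi'\quad\text{for }k_0\le|k|\le p.\tag{5}$$

**Step 2: moduli.** For $|k|<k_0$, we claim that
$$|f(k+\mathrm iy)|\asymp\varepsilon:=m^{1-4\sigma},\qquad|f(p-k+\mathrm iy)|\asymp1.\tag{6}$$
If $\sigma$ were zero, (4) would show that the two moduli have orders $m$ and $1$.

The derivative of $\log|\sin(\pi(t+\mathrm iy)/m)|$ is bounded, and it equals $1/t+O(t^{-2}+m^{-1})$ for $1\le|t|\le3m/4$. Consider a zero at distance $d\ge2$, modulo $m$, from the real part of the evaluation point. Moving it by $\sigma$ changes the logarithm of the product by $\mp\sigma/d+O(d^{-2}+m^{-1})$. The sign is negative if it moves closer.

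With $O(1)$ exceptions, there are two zeros for each $d\le p$, and they all move towards $k$. Likewise they move away from $p-k$. The two products are therefore multiplied by factors of orders $m^{-2\sigma}$ and $m^{2\sigma}$. Including the normalization $m^{-2\sigma}$ gives (6). Note that $\varepsilon\to0$.

Put $h(x)=f(p-x)$, and let $\mathcal J$ be the set of residues $k$ and $p-k$ modulo $m$ with $|k|<k_0$. Outside $\mathcal J$, both $f$ and $h$ satisfy the bound in (5). At $k\in\mathcal J$, one of $f(k+\mathrm iy)$ and $h(k+\mathrm iy)$ is $O(\varepsilon)$. For large $m$ the other, denoted by $w_k$, satisfies $|w_k|\asymp1$ and $|\arg(-w_k^2)|\le2\varphi'$.

**Step 3: off-diagonal entries.** For $u\in\mathcal T$, put $u^\pm=(u(k\pm\mathrm iy))_k\in\mathbb C^m$. By the discrete Fourier transform, $u\mapsto u^+$ is bijective and $u^-=\Gamma u^+$. Here $\Gamma$ is Hermitian, with eigenvalues $r^{2l/m}\in[1/r,r]$.

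Choose $u^+$ to minimize $z^*\Gamma z-\sum_{k\in\mathcal J}\log|z_k|^2$ over vectors $z$ supported on $\mathcal J$. Choose $v\in\mathcal T$ so that $v^-$ minimizes the same expression with $\Gamma^{-1}$ in place of $\Gamma$. Stationarity gives
$$u_k^+\overline{u_k^-}=v_k^+\overline{v_k^-}=1\quad(k\in\mathcal J).$$
Summing over $\mathcal J$ shows that $u^\pm$ and $v^\pm$ are bounded independently of $m$. With $\delta=\varepsilon^{1/4}$, let
$$F=\begin{pmatrix}f&\delta u\\ \delta v&h\end{pmatrix}.$$

For $k\notin\mathcal J$ we have $u_k^+=v_k^-=0$. The product $F(k+\mathrm iy)F(k-\mathrm iy)^*$ is then lower triangular, with diagonal entries $f(k+\mathrm iy)^2$ and $h(k+\mathrm iy)^2$.

For $k\in\mathcal J$, the product has trace $w_k^2+o(1)$ and determinant $\delta^4+O(\varepsilon\delta^2)=\delta^4(1+o(1))$. Its eigenvalues are therefore $w_k^2(1+o(1))$ and $\delta^4w_k^{-2}(1+o(1))$.

Since $\varphi'<\varphi$, the assertion holds in both cases for large $m$. ∎

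*Proof of Theorem 3.1:* We work in the Nesterov–Todd scaling [12, 15]. Write $X^{1/2}YX^{1/2}=\Omega D^2\Omega^T$, with $\Omega$ orthogonal and $D=\operatorname{diag}(d_j)$ positive. Put $R=X^{1/2}\Omega D^{-1/2}$. Then
$$X=RDR^T,\qquad Y=R^{-T}DR^{-1},\qquad T=RR^T.\tag{7}$$
With $d=\min_jd_j$, we have $d^2=\lambda_{\min}(XY)$ and $\max_jd_j=rd$.

Let $(U,V)\in\mathcal L_i^0$ be nonzero, and let $(\bar U,\bar V)$ be its scaling by $R$. Put $P=\bar U+\bar V$ and $Q=\bar U-\bar V$. By Lemma 2.2(i), only the antitonicity statements need proof.

**The cases of $\mathcal L_1$ and $\mathcal L_3$.** For $i=1$ we have $P=O$. For $i=3$ the same holds if we scale by $\mu^{-1/4}X^{1/2}$ instead. Lemma 2.1 applies with ratio $0$.

**The case of $\mathcal L_2$.** The scaled equation is
$$\bar V_{jk}=-c_{jk}\bar U_{jk},\qquad c_{jk}=\frac12\Big(\frac{d_j}{d_k}+\frac{d_k}{d_j}\Big)\in[1,c],\qquad c=\frac{1+g^2}{1-g^2}.\tag{8}$$
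Thus $U\bullet V<0$. As in the proof of the Kantorovich inequality, $\sum(c_{jk}-1)(c-c_{jk})\bar U_{jk}^2\ge0$ gives
$$-(1+c)\,U\bullet V\ge\|\bar V\|^2+c\|\bar U\|^2\ge2\sqrt c\,\Lambda(U,V).$$
Finally, $2\sqrt c/(1+c)=\theta_2$.

**The case of $\mathcal L_4$.** Scale $(K,K')$ in the same way as $(U,V)$, and put $P'=\bar K+\bar K'$ and $Q'=\bar K-\bar K'$. The equation becomes $D(\bar V+\bar K')+(\bar U+\bar K)D=O$. Equivalently,
$$P+P'=\Delta\circ(Q+Q'),\qquad\Delta_{jk}=\frac{d_j-d_k}{d_j+d_k}.$$
Its symmetric part, its skew-symmetric part and the inequality $K\bullet K'\ge0$ read
$$P=\Delta\circ Q',\qquad P'=\Delta\circ Q,\qquad\|Q'\|\le\|P'\|.\tag{9}$$
Since $|\Delta_{jk}|\le g$, we get $\|P\|\le g\|Q'\|\le g\|P'\|\le g^2\|Q\|$. Lemma 2.1 completes the proof of (i).

**The case of $\mathcal L_5$.** For $W\in\mathcal S$, write $B=R^{-1}WR=H+K$, with $H$ symmetric and $K$ skew-symmetric. Put
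$$J=DH+HD,\qquad C=KD-DK.$$
The inner product of $XV+VX+UY+YU=O$ with $W$ gives
$$\bar V\bullet(BD+DB^T)+\bar U\bullet(DB+B^TD)=0,$$
that is,
$$P\bullet J=Q\bullet C.\tag{10}$$

We show that $\|C\|\le\tau\|J\|$. Let $\omega_{jk}=d_j^2+d_k^2+2\eta d^2$. By the definition of $\eta$ and the identity $XY=RD^2R^{-1}$,
$$0\le\operatorname{Tr}W(XY+YX+2\eta d^2I)W=\sum_{j,k}\omega_{jk}B_{jk}B_{kj}=\sum_{j,k}\omega_{jk}(H_{jk}^2-K_{jk}^2).\tag{11}$$
Define
$$a=\frac{(r-1)^2}{1+r^2+2\eta},\qquad b=\max\Big\{\frac{1+\eta}2,\ \frac{1+r^2+2\eta}{(1+r)^2}\Big\},$$
so that $ab=\tau^2$. We claim that
$$(d_j-d_k)^2\le a\,\omega_{jk},\qquad\omega_{jk}\le b\,(d_j+d_k)^2.\tag{12}$$
We may assume $x=d_k/d_j\in[1,r]$. The first inequality is trivial for $x=1$. For $x>1$,
$$\frac{\omega_{jk}}{(d_k-d_j)^2}=1+\frac{2x}{(x-1)^2}+\frac{2\eta d^2}{(d_k-d_j)^2}\ge1+\frac{2r+2\eta}{(r-1)^2}=\frac1a.$$
For the second, $\omega_{jk}/(d_j+d_k)^2\le(1+2\eta)z^2+(1-z)^2$, where $z=1/(1+x)$. The right side is convex in $z$, so it is largest at $x=1$ or $x=r$. This proves (12).

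From (11) and (12),
$$\|C\|^2\le a\sum\omega_{jk}K_{jk}^2\le a\sum\omega_{jk}H_{jk}^2\le\tau^2\|J\|^2.$$

If $J=O$, then $H=O$ and $\|W\|^2=\operatorname{Tr}B^2=-\|K\|^2$, so $W=O$. Hence $W\mapsto J$ is a bijection of $\mathcal S$, and we can choose $W$ with $J=P$. Then (10) gives $\|P\|^2\le\tau\|Q\|\|P\|$, and therefore $\|P\|\le\tau\|Q\|$.

The inequality $\tau<1$ is equivalent to $\eta((r-1)^2-4)<(r+1)^2$, which is (2). Lemma 2.1 now proves (ii). Finally, $\tau=g$ whenever $(1+\eta)(1+r)^2\le2(1+r^2+2\eta)$. This holds if $\eta\le(r-1)/(r+3)$, which proves (iii). ∎

*Proof of Theorem 3.2:* We keep the notation above. Suppose that skew-symmetric matrices $P',Q'$ satisfy (9). The corresponding pair $(K,K')$ spans a monotone subspace, which extends to a maximal one. Thus (9) implies $(U,V)\in\mathcal L_4^0$ for some $\widetilde{\mathcal F}$.

**Part (i).** By Lemma 2.2(ii), it suffices to place a nonzero pair of $\mathcal L_i^0$ in an $N$-dimensional linear subspace of defect at most $\theta_i$. The defect then equals $\theta_i$ by Theorem 3.1.

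If $\theta_i=1$, take $\mathcal L_i^0$ itself. Otherwise $r>1$ and $i\in\{2,4\}$. We give scaled pairs to which Lemma 2.3(ii) applies with $\theta=\theta_i$. All entries outside the indicated rows and columns are zero.

For $i=2$, use two indices with $d_j$ equal to $d$ and $rd$, and put
$$\bar U=\begin{pmatrix}\sqrt c&1\\1&-\sqrt c\end{pmatrix},\qquad\bar V=-\begin{pmatrix}\sqrt c&c\\c&-\sqrt c\end{pmatrix}.$$
This pair satisfies (8). The eigenvalues of $\bar U\bar V$ are nonreal, with real part $-2c$ and modulus $\sqrt c\,(1+c)$.

For $i=4$, use four indices with $d_j$ equal to $d,d,rd,rd$, and put
$$P=g^2\begin{pmatrix}O&P_1\\P_1&O\end{pmatrix},\quad Q=\begin{pmatrix}O&Q_1\\Q_1&O\end{pmatrix},\quad P_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Q_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $P'=\Delta\circ Q$. Let $Q'_{jk}=P_{jk}/\Delta_{jk}$ on the support of $P$, and zero elsewhere. Both matrices have norm $2g$, so (9) holds. Since $PQ=-QP$, we have $4\bar U\bar V=(g^4-1)I+2QP$. This matrix is normal, and its eigenvalues $g^4-1\pm2\mathrm ig^2$ have modulus $1+g^4$.

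**Part (ii).** We may assume $\theta<1$. Define $\varphi$ as in Lemma 2.3. Then $\tan^2\varphi=(1+\theta)/(1-\theta)>g^{-2}$, so Lemma 3.4 supplies $m$ and $F$. Define block circulant matrices $M^+$ and $M^-$ by
$$M^\pm_{ab}=r^{\mp l/m}F_l,\qquad l=((b-a)\bmod m)-p,\qquad1\le a,b\le m.$$
The discrete Fourier transform shows that $M^+(M^-)^*$ is similar to the direct sum of the matrices $F(k+\mathrm iy)F(k-\mathrm iy)^*$. Also
$$M^-_{ab}=r^{1+2(b-a-p)/m}\,\gamma_{ab}\,M^+_{ab},\qquad\gamma_{ab}=\begin{cases}1/r&\text{if }a\le b,\\ r&\text{if }a>b.\end{cases}$$

The first factor is a function of $a$ times a function of $b$. We remove it by replacing $M^+,M^-$ with $D_1M^+D_2$ and $D_1^{-1}M^-D_2^{-1}$, for suitable positive diagonal $D_1,D_2$. This preserves the eigenvalues of $M^+(M^-)^*$. Next we replace each complex entry by its real $2\times2$ representation, which adds only the conjugate eigenvalues. Now $M^\pm$ are real, with $4\times4$ blocks satisfying $M^-_{ab}=\gamma_{ab}M^+_{ab}$.

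Let $n=8m$ and
$$\bar U=\begin{pmatrix}O&M^+\\(M^+)^T&O\end{pmatrix},\qquad\bar V_\infty=-\begin{pmatrix}O&M^-\\(M^-)^T&O\end{pmatrix}.$$
All eigenvalues of $\bar U\bar V_\infty$ lie in the open sector $\{\lambda\ne0:|\arg\lambda|<2\varphi\}$.

For $X=\operatorname{diag}(x_j)$ and $Y=\operatorname{diag}(d_j^2/x_j)$, take $R=\operatorname{diag}(\sqrt{x_j/d_j})$. The scaled equation of $\mathcal L_5^0$ is
$$\bar V_{jk}=-\frac{d_j^2x_k+d_k^2x_j}{d_jd_k(x_j+x_k)}\,\bar U_{jk}.\tag{13}$$
Set $(d_j,x_j)=(1,t^{2a})$ on block $a$ of the first half of the indices. Set $(d_j,x_j)=(r,t^{2b+1})$ on block $b$ of the second half. As $t\to\infty$, the matrix $\bar V$ given by (13) tends to $\bar V_\infty$. Fix $t$ so large that the eigenvalues of $\bar U\bar V$ lie in the open sector.

Under (13), the discriminant of the characteristic polynomial of $\bar U\bar V$ is a polynomial in $\bar U\in\mathcal S$. Diagonal matrices $\bar U$ show that it is not identically zero. A small perturbation of $\bar U$ therefore makes the eigenvalues distinct and keeps them in the sector. Lemmas 2.3(ii) and 2.2(ii) now give $\mathcal F$.

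**Part (iii).** Take $(U,V)\in\mathcal F^0$ with $U\bullet V<0$. Apply Lemma 2.4 and then a diagonal scaling. This gives an $R$ for which $P=\bar U+\bar V$ has zero diagonal and (a) or (b) holds.

Define $X$ and $Y$ by (7), with $D=\operatorname{diag}(t,t^2,\dots,t^n)$ and $t>1$. Put $P'=\Delta\circ Q$, and let $Q'$ be the skew-symmetric matrix with $Q'_{jk}=P_{jk}/\Delta_{jk}$ for $j\ne k$. In case (a), $P'=Q'=O$. In case (b), as $t\to\infty$,
$$\|P'\|^2-\|Q'\|^2\ \longrightarrow\ \sum_{j\ne k}(Q_{jk}^2-P_{jk}^2)=-4\sum_{j\ne k}\bar U_{jk}\bar V_{jk}>0.$$
In both cases (9) holds for large $t$. Hence $(U,V)\in\mathcal F^0\cap\mathcal L_4^0$ for some $\widetilde{\mathcal F}$, and Lemma 2.2(ii) applies. ∎

## 4. Concluding Remarks on Theorem 3.1.

**(A)** Inequality (11) joins two earlier ideas. For $\eta=0$ it is the trace inequality used in [14]. After division by $\eta$, its limit as $\eta\to\infty$ is $\|K\|\le\|H\|$, a comparison of the kind used in [10, 11]. We do not claim that (2), which involves only three eigenvalues, contains the conditions of [16].

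**(B)** Little room is left in (2) for monotone problems. Given $r>1$ and $\eta\ge0$, put $s=(\eta+r)/(r-1)$ and $q=\sqrt{s^2+\eta}$, and let
$$X=\begin{pmatrix}s&q&0\\q&s+r-1&0\\0&0&1\end{pmatrix},\qquad Y=\begin{pmatrix}s&-q&0\\-q&s+r-1&0\\0&0&1\end{pmatrix}.$$
Both matrices are positive definite. The eigenvalues of $XY$ are $1,1,r^2$, and $XY+YX=2\operatorname{diag}(-\eta,\,1+r^2+\eta,\,1)$. So the pair has the prescribed values of $r$ and $\eta$.

For nonzero $W\in\mathcal S$, put $U=XW+WX$ and choose $V$ with $(U,V)\in\mathcal L_5^0$. Then
$$U\bullet V=-(XW+WX)\bullet(YW+WY).$$
If this number is nonnegative, then $(U,V)$ lies in a maximal monotone subspace. By Lemma 2.2(ii), the AHO direction then fails to exist for some monotone problem.

For $W=e_1e_3^T+e_3e_1^T$ we get $U\bullet V=2(\eta-2s-1)$. This is nonnegative exactly when $\eta(r-3)\ge3r-1$. Thus, for $n\ge3$ and every $r>3$, the bound on $\eta$ in (2) is within a factor of three of the best possible.

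For $W=e_1e_1^T$ we get $U\bullet V=2(\eta-s^2)$. This is positive for any fixed $\eta>1$ and large $r$. Since (2) holds whenever $\eta\le1$, the hypothesis of [14] can be weakened to
$$XY+YX+2\lambda_{\min}(XY)\,I\in\mathcal S_+,$$
and the constant $2$ cannot be increased.

**(C)** A Monteiro–Zhang direction is the AHO direction of a scaled problem (see [15]). Scaling preserves $r$ and $\theta(\mathcal F)$. Parts (ii) and (iii) of Theorem 3.1 therefore hold for every such direction, with $\eta$ computed from the scaled pair.

**(D)** Two questions remain open. Theorem 3.2(ii) lets $n$ grow, so the best AHO threshold for a fixed order may exceed $\theta_5$. We have also not determined the best threshold when $\eta>(r-1)/(r+3)$.
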